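# Hierarchical State Aggregation in Log-Star Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A soft state aggregation factors a transition matrix as $P=UV^\top$. Its meta-states form a Markov chain with transition matrix $V^\top U$, which can be aggregated again. We ask how many such rounds are needed to reach a model whose size depends only on the ordinary rank $r$ of $P$. If the rows of $P$ agree entrywise within a factor $1/\eta$, then $4\log^*(r/\eta)+O(1)$ exact rounds lead to a chain with at most $r^2$ states. The iterated logarithm is necessary: an explicit $p$-state chain of rank three, with $\eta\ge 1/(2p)$, needs $\log^*p-O(1)$ rounds to reach any fixed size. Some chains need $r^{2-o(1)}$ states after any number of rounds. The proofs connect model reduction with symmetry breaking in distributed computing.

## 1 Introduction

Soft state aggregation describes each transition of a Markov chain as a move to a latent meta-state followed by a move back. Duan, Ke and Wang [6] formulate it as a nonnegative factorization $P=UV^\top$ and estimate the factors from data. The least number of meta-states is the nonnegative rank of $P$. This number is not bounded by any function of the ordinary rank, so a chain with a small spectral description may have no small aggregation.

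They also observe that, unlike in a topic model, the rows and columns of $P$ index the same set. As a result the factors can be multiplied in the other order, and $V^\top U$ is the transition matrix of the meta-states. This chain may have a much smaller aggregation than $P$ has. Does repeated aggregation close the gap between nonnegative rank and rank, and how many rounds does it take?

In this paper we answer the question for chains with positive transition probabilities. A chain of rank $r$ can always be brought to $r^2$ states, and the exponent $2$ is optimal. For fixed $r\ge3$ and $p$-state chains with entries at least $p^{-2}$, the worst-case number of rounds is $\Theta(\log^*p)$. Here $\log^*x$ is the number of applications of $\log_2$ needed to bring $x$ to at most $1$.

## 2 Related Literatures

Soft aggregation was used for reinforcement learning in [13]. Its estimation is studied in [6], and spectral compression is studied in [16]. Barreto and Fragoso [1] swap the two factors to compute stationary distributions.

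The relation generated by $RS\mapsto SR$ is Williams' strong shift equivalence [15], and the number of swaps is its lag; see [4] for a survey. The closest work is that of Boyle, Kim and Roush [3]. They prove that matrices on a path of positive, shift equivalent matrices are joined by finitely many nonnegative swaps. They also report Chuysurichay's result that the lag can be unbounded among similar positive matrices. We determine the order of the lag needed to reach a small matrix, and we do not use their path theorem.

Beasley and Laffey [2] bound the nonnegative rank of $A^2$ in terms of the rank of $A$. Laffey and Šmigoc [8] realize the nonzero spectrum of a nonnegative rank-$r$ matrix in order $O(r^2)$. Our target matrix comes from a Carathéodory argument in the same spirit, and we claim no novelty for it. The new part is the short sequence of aggregations leading to it.

Several ideas are borrowed. The upper bound uses the color reduction of Cole and Vishkin [5]. It also uses an identity modeled on the relations in $K_2$ of the dual numbers, a group that Wagoner [14] brought into strong shift equivalence. The depth lower bound adapts the round elimination of Linial [9] and Naor [11]. The size lower bound combines the matrices of Shigeta and Amano [12] with a trace inequality of Johnson [7] and Loewy and London [10].

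## 3 The Hierarchical Aggregation Model

A matrix, possibly rectangular, is *stochastic* if it is nonnegative and its rows sum to one.

**Definition 1** (Aggregation Hierarchy). A hierarchy of depth $L$ for $P$ is a sequence $P=P_0,P_1,\dots,P_L$ such that
$$P_{\ell-1}=U_\ell V_\ell^\top,\qquad P_\ell=V_\ell^\top U_\ell,\qquad \ell=1,\dots,L,$$
where $U_\ell$ and $V_\ell^\top$ are stochastic.

Each level is thus the meta-state chain of the preceding one. An intermediate level may have more states than its predecessor, and our construction uses this freedom.

**Assumption 1** (Comparable Rows). The entries of $P$ are positive, and $P_{ij}\ge\eta P_{kj}$ for all $i,j,k$, where $0<\eta\le1$.

The model relates to other reductions as follows.

1. **Relation to Soft Aggregation.** Depth one is the model of [6]. At any depth the reduction is exact: $P^{t+L}=U_1\cdots U_L\,P_L^{\,t}\,V_L^\top\cdots V_1^\top$ for all $t\ge0$.

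2. **Relation to Spectral Compression.** All levels have the same traces $\operatorname{tr}P^t$, $t\ge1$, and hence the same nonzero eigenvalues. Every level is also a Markov chain.

3. **Relation to Anchor States.** We do not require anchors. With anchors, the columns of $U$ are multiples of columns of $P$. If the columns of $P$ span distinct extreme rays, as in Theorem 2 below, an anchored round can only relabel the states.

## 4 Hierarchical State Aggregation

For nonnegative square matrices, let $d(A,A')$ be the least number of swaps $RS\mapsto SR$, with $R,S\ge0$, leading from $A$ to $A'$. It is symmetric and satisfies the triangle inequality. The factors can be made stochastic at the end.

A stochastic matrix of rank $r$ can be written as
$$XY,\quad\text{where } Y \text{ consists of } r \text{ of its rows},\quad |X_{il}|\le1,\quad X\mathbf 1=\mathbf 1. \tag{1}$$
To see this, choose an $r\times r$ minor of largest absolute value and apply Cramer's rule.

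The first round replaces $P$ by an $s\times s$ stochastic matrix $K$ of no larger rank, whose entries are at least some $\delta=\delta(r,\eta)$. We write $r$ for the rank of $K$ from then on, so $r\le s\le1/\delta$. Factor $K=XY$ as in (1). Let $x_j$ be the rows of $X$ and $y_j$ the columns of $Y$.

Apply Carathéodory's theorem for cones to $YX=\sum_jy_jx_j$. It gives a diagonal $D\ge0$, with at most $r^2$ nonzero entries $D_j$, such that
$$Y\Delta X=0,\qquad \Delta=D-I. \tag{2}$$
With $\tau=\operatorname{tr}K\ge\delta$, it follows that
$$KDK=K^2,\qquad KD\mathbf 1=\mathbf 1,\qquad \operatorname{tr}KD=\tau,\qquad \textstyle\sum_jD_j\le1/\delta. \tag{3}$$
The task is to get from $K$ to $KD$, which has at most $r^2$ nonzero columns.

Since $KDK=K^2$, the weights $I$ can be exchanged for $D$ at any set of pairwise nonadjacent times. A round treats all times alike, so it cannot select, say, the even times. We therefore attach independent random colors to the times.

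A *colored matrix* has weights $w_c>0$ summing to one, and blocks
$$B_{c'c}=w_cK\Theta_{c'c},\qquad \Theta_{c'c}\in\{I,D\}.$$
We call $\Theta_{c'c}$ the *type* of the block. If the type $\Theta_c$ depends only on $c$, all block rows agree, and merging them gives
$$d\Big(B,\;K\sum_cw_c\Theta_c\Big)\le1. \tag{4}$$

Color reduction schedules the exchange wherever consecutive colors differ. Repeated colors, which correspond to diagonal blocks, are rare but must be treated exactly. For them we use a signed factorization and offset its negative entries with helper states. The trace is conserved, so the self-loops of these helpers must fit in a budget of order $\tau$, which may be very small. Appendix A shows how to meet this budget and fixes the integer $M$ used below.

---

**Algorithm 1** Building an Aggregation Hierarchy.

**Input:** a transition matrix $P$ satisfying Assumption 1.
**Output:** a hierarchy ending with at most $r^2$ states.

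1. Aggregate $P$ to $K$, and find $D$ satisfying (2).
2. For $E=I$ and then $E=D$, move from $K(E+I)/2$ to $K(E+D)/2$ as follows.
   - (a) Pass to a colored matrix. Color $0$ has weight $1/2$, and its block column has type $E$. The other colors are $c=(b,j,m)$ with $b\in[40]$, $E_j>0$ and $m\in[M]$. Their block columns have type $I$, and $w_c=K_{jj}E_j/(80M\tau)$.
   - (b) For $b=1,\dots,40$, switch the diagonal blocks of the colors $(b,\cdot,\cdot)$ to type $D$.
   - (c) Switch all remaining blocks outside block column $0$ to type $D$.
   - (d) Merge the colors.
3. Delete the states with $D_j=0$, and normalize all factors.

---

## 5 Main Results

We begin with the guarantee for Algorithm 1.

**Theorem 1** (Upper bound on depth). *There is an absolute constant $C$ with the following property. Every transition matrix of rank $r$ satisfying Assumption 1 has a hierarchy of depth*
$$L\le4\log^*(r/\eta)+C$$
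*whose last level is a positive chain with at most $r^2$ states. The sizes of $P_1,\dots,P_L$ are bounded in terms of $r$ and $\eta$ alone.*

The next two theorems hold for all hierarchies, whatever their intermediate sizes.

**Theorem 2** (Lower bound on depth). *For $p\ge3$, consider the rank-three chain*
$$P_{ij}=\frac1p\Big(1-\Big(1-\frac1p\Big)\cos\frac{2\pi(i-j)}p\Big),\qquad i,j\in[p].$$
*Its entries lie in $[p^{-2},2/p]$. Every hierarchy for $P$ that ends with $m$ states has depth*
$$L\ge\log^*p-\log^*m-4.$$

**Theorem 3** (Lower bound on size). *For infinitely many $p$, there is a positive $p$-state chain of rank at most $p^{1/2+o(1)}$ such that every level of every hierarchy has at least $p$ states.*

**Remark** (About the assumption). Every positive chain satisfies Assumption 1, with $\eta$ at least its smallest entry. No condition on the singular values or the nonnegative rank is needed.

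**Remark** (Optimality of the bounds). Fix $r\ge3$, and consider $p$-state chains of rank at most $r$ with entries at least $p^{-2}$. The worst-case depth needed to reach $r^2$ states lies between $\log^*p-O_r(1)$ and $4\log^*p+O(1)$. By Theorem 3, the exponent in $r^2$ cannot be lowered at any depth.

**Remark** (Comparison with existing results). Identity (3) factors the two-step matrix through $r^2$ states immediately. Theorem 2 shows that no bounded number of one-step aggregations achieves this size, even for symmetric chains with constant spectral gap. The iterated logarithm is the cost of making each level an aggregation of the one before.

**Remark.** Theorem 1 is a structural statement about a known matrix. The constant $C$ and the intermediate levels are large, so Algorithm 1 is not a practical procedure. We do not determine the leading constant between $1$ and $4$, or whether the depth must depend on $r$. Theorem 1 does not cover chains with zero entries.

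## 6 Summary

Repeated soft aggregation reduces every positive chain of rank $r$ exactly to $r^2$ states, and this size is optimal up to a factor $r^{o(1)}$. The number of rounds grows like an iterated logarithm. Both the construction and the obstruction come from coloring consecutive times by a local rule.

# Appendices

## A Rationale of Algorithm 1

All implied constants are absolute.

### A.1 Explanation of the steps

The first two propositions cover Steps 1 and 2(c).

**Proposition 1** (The first round). *Let $P$ have rank $r$ and satisfy Assumption 1, and put $q=\lceil4r/\eta\rceil$. Then $d(P,K)\le1$ for a stochastic $K$ of rank at most $r$ with entries at least $\delta=\eta^2/(16(q+1)^r)$.*

**Proposition 2** (Off-diagonal blocks). *Two colored matrices with the same $n$ colors, the same weights and the same diagonal blocks are at distance at most $2\log^*n+O(1)$.*

Step 2(b) needs some notation. Pad $x_j$ and $y_j$ with zeros in two new coordinates, named $0$ and $*$. Consider finite formal sums $\sigma=\sum\sigma_{yx}[y,x]$ with real coefficients, where $y$ is a column and $x$ is a row of length $r+2$. No relations are imposed on the symbols $[y,x]$.

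Call $\sigma$ *row-null* if $\sum_x\sigma_{yx}x=0$ for every $y$, and *column-null* if $\sum_y\sigma_{yx}y=0$ for every $x$. Its *mass* is $\sum|\sigma_{yx}|\,|xy|$. The mass will measure the demand for self-loops.

Let $\rho=\sum_j\Delta_j[y_j,x_j]$. By (3), its mass is at most $\sum_j|\Delta_j|K_{jj}\le2\tau$.

**Proposition 3** (A decomposition of small mass). *There is a column-null $\sigma$ of mass at most $7\tau$ such that $\rho-\sigma$ is row-null. Its number of symbols, its coefficients and the entries of its vectors are at most $\exp(\delta^{-O(1)})$ in absolute value.*

Let $\mathcal X$ and $\mathcal Y$ consist of the vectors occurring in $\sigma$, together with all $x_j$ and all $y_j$, respectively. Put
$$\omega=\sum|\sigma_{yx}|[y,x]+\sum_j|\Delta_j|[y_j,x_j].$$
Choose an integer $N=N(\delta)\le\exp(\delta^{-O(1)})$ that bounds $1/\delta$, $|\mathcal Y|$, $\sum\omega_{yx}$ and the $\ell^1$ norms of these vectors. Set
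$$\Gamma=2N^3,\qquad\Lambda=N^2\Gamma,\qquad M=\Lambda^{2N+2},\qquad \ell_y=\frac\tau N+\sum_x\omega_{yx}|xy|. \tag{5}$$
Then $\sum_y\ell_y\le10\tau$.

**Proposition 4** (Switching with helper states). *Let $H\ge0$ be square. Suppose its state space contains pairwise disjoint sets $T_c$ and $W_c$, for finitely many $c$. Here $T_c$ is a copy of $[s]$ and $W_c$ is a copy of $\mathcal Y$. Suppose that, for each $c$ and some $w_c>0$:*

- *(a) The block on $T_c\times T_c$ is $w_cK$. Every other column, restricted to the rows $T_c$, is a nonnegative multiple of a column of $K$.*
- *(b) For $j\in T_c$ and distinct $y,y'\in W_c$, we have $H_{jy},H_{yj},H_{yy'}\ge\Gamma w_c$ and $H_{yy}\ge2w_c\ell_y$.*
- *(c) For $j\in T_c$, $y\in W_c$ and $h\notin T_c\cup W_c$, we have $H_{yh}\ge\Gamma H_{jh}$.*

*Let $H'$ be obtained by replacing each block on $T_c\times T_c$ by $w_cKD$. Then $d(H,H')\le4$.*

**Proposition 5** (Diagonal blocks). *Each of the $40$ switches in Step 2(b) takes at most $8$ rounds.*

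### A.2 Proof of propositions

**Proof of Proposition 1.** Write $P=XY$ as in (1), and let $m_j=\max_iP_{ij}$. The vector $z_j=Ye_j/m_j-\frac\eta2\mathbf 1$ lies in $[0,1]^r$, and the entries of $Xz_j$ lie in $[\eta/2,1-\eta/2]$.

Express $z_j$ as a convex combination of the vertices $g$ of its cell in the grid of mesh $1/q$. Each $u_g=Xg$ has entries in $[\eta/4,1]$, and at most $(q+1)^r$ vertices are used in all. Thus $P=\sum_gu_gv_g^\top+\frac\eta2\mathbf 1m^\top$ with $v_g\ge0$. For $\lambda=\eta/(4(q+1)^r)$, rewrite this as
$$P=\sum_gu_g(v_g+\lambda m)^\top+\Big(\frac\eta2\mathbf 1-\lambda\sum_gu_g\Big)m^\top .$$
Every left vector lies in the column space of $X$ and has entries at least $\eta/4$. Every right vector has sum at least $\lambda$, because $\sum_jm_j\ge1$.

Normalizing the right vectors gives stochastic factors $P=UV^\top$ with $\operatorname{rank}U\le r$ and entries of $U$ at least $\eta\lambda/4=\delta$. Take $K=V^\top U$. ∎

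**Proof of Proposition 2.** Let $B_k$ have blocks indexed by words of $k$ colors. Its block from $(c_0,\dots,c_{k-1})$ to $(c_1,\dots,c_k)$ is $w_{c_k}K\Theta_{c_{k-1}c_k}$, and its other blocks vanish.

Then $B_1=B$. Also $B_k=RS$ and $B_{k+1}=SR$, where $R$ appends a color and carries the corresponding block, and $S$ deletes the first color. So $d(B,B_k)\le k-1$. For $k\ge2$, the type of a block depends only on its target word. We must change types only at words whose last two colors differ.

We use the rule of [5]. Number the colors from $0$. Put $f(a,b)=2i+b_i$, where $i$ is the lowest position at which the binary expansions of $a$ and $b$ differ, and $b_i$ is that bit of $b$. Take $i=0$ if $a=b$. If $b\ne c$, then $f(a,b)\ne f(b,c)$ for every $a$.

Applying $f$ to consecutive pairs therefore keeps unequal neighbors unequal. It reduces $n$ colors to at most $2\lceil\log_2n\rceil$. Iterating gives, for some $k\le\log^*n+O(1)$, a function $\chi$ on words of length $k$ that takes at most six values and satisfies
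$$c_{k-1}\ne c_k\ \Longrightarrow\ \chi(c_0,\dots,c_{k-1})\ne\chi(c_1,\dots,c_k).$$
The words to be changed thus fall into six classes, none of which contains a transition.

List one class last. The current matrix is then
$$\begin{pmatrix}A&F\\G&0\end{pmatrix}=\begin{pmatrix}A&I\\G&0\end{pmatrix}\begin{pmatrix}I&0\\0&F\end{pmatrix},\qquad\text{and the swapped product is}\quad\begin{pmatrix}A&I\\FG&0\end{pmatrix}.$$
Changing types in this class changes only $F$. It leaves $FG$ unchanged, since $KDK=K^2$. Each class therefore takes two rounds. Returning to words of length one, we have used at most $2(k-1)+12$ rounds. ∎

**Proof of Proposition 3.** Say that a formal sum *costs at most* $\gamma$ if it is the sum of three parts:

- a row-null sum of mass at most $\gamma$;
- a column-null sum;
- a combination of the symbols $[e_k,e_l^\top]$ with $k\ne l$.

Cost is subadditive and absolutely homogeneous. Write $\equiv$ when a difference costs zero. Column-null sums are free, so $[y,x]$ is linear in $y$ modulo $\equiv$.

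The sum $[y,x]-\sum_lx(l)[y,e_l^\top]$ is row-null. Hence
$$[y,x]-\sum_lx(l)y(l)\,[e_l,e_l^\top]\quad\text{costs at most}\quad|xy|+\sum_l|x(l)y(l)|. \tag{6}$$
In particular $[y,x]\equiv0$ when the supports are disjoint. So, modulo $\equiv$, only the coordinates of $y$ in the support of $x$ matter.

For $k\ne l$ and $a>0$, put $h_{kl}(a)=[e_k+ae_l,\ e_k^\top-a^{-1}e_l^\top]$. For distinct $k,l,m$ and $z=e_k+ae_l+abe_m$, we have
$$h_{kl}(a)\equiv[z,e_k^\top-a^{-1}e_l^\top],\quad h_{lm}(b)\equiv a^{-1}[z,e_l^\top-b^{-1}e_m^\top],\quad h_{km}(ab)\equiv[z,e_k^\top-(ab)^{-1}e_m^\top].$$
The sum of the first two right sides minus the third is row-null. Its mass is zero, since all three rows annihilate $z$. Thus
$$h_{kl}(a)+h_{lm}(b)\equiv h_{km}(ab).$$

For $l\in[r]$, let $g_l(a)=h_{0l}(a)-h_{0l}(1)$. The last identity, with middle index $*$, gives $g_l(ab)\equiv g_l(a)+g_l(b)$. By (6), $g_l(a)$ costs at most $4$ for every $a>0$. Since $g_l(a)\equiv g_l(a^n)/n$, we conclude that
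$$g_l(a)\ \text{costs at most}\ 4/n. \tag{7}$$
We use this with $n=\lceil8\delta^{-3}\rceil$.

Now fix $j$. The entries $y_j(l)$, $l\in[r]$, lie in $[\delta,1]$. We have $[y_j,x_j]\equiv[y_j+e_0,x_j]$ and
$$x_j=K_{jj}e_0^\top-\sum_{l=1}^rx_j(l)y_j(l)\big(e_0^\top-y_j(l)^{-1}e_l^\top\big).$$
Pairing this identity with the column $y_j+e_0$ gives a row-null sum of mass $2K_{jj}$. Therefore
$$[y_j,x_j]-K_{jj}[e_0,e_0^\top]+\sum_{l=1}^rx_j(l)y_j(l)\,h_{0l}(y_j(l))$$
costs at most $2K_{jj}$. By (7), replacing every $h_{0l}(y_j(l))$ by $h_{0l}(1)$ adds at most $4r/n$.

Multiply by $\Delta_j$ and sum over $j$. By (2), the coefficients of $[e_0,e_0^\top]$ and of each $h_{0l}(1)$ vanish. Since $\sum_j|\Delta_j|\le2/\delta$, the sum $\rho$ costs at most $4\tau+8r/(\delta n)\le5\tau$.

The linear map $[y,x]\mapsto yx$ annihilates $\rho$ and all null sums. The matrices $e_ke_l^\top$ are linearly independent, so the third part of this decomposition of $\rho$ is zero. Let $\sigma$ be its column-null part. Its mass is at most $2\tau+5\tau$.

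Finally, $\rho-\sigma$ is a combination of $O(srn)$ of the explicit row-null sums above. Each has $O(r)$ symbols, and every argument of an $h_{kl}$ lies in $[\delta^n,1]$. All entries and coefficients are therefore at most $\delta^{-O(n)}$ in absolute value. ∎

**Proof of Proposition 4.** We work in a space with one unit vector $f_h$ for each state of $H$, and a separate copy of $\mathbb R^{r+2}$ for each $c$. We describe the objects belonging to one $c$, dropping that index and placing $x,y$ in its copy. The construction is made for all $c$ simultaneously.

Let $Z$ have the columns
$$z_j^-=f_j+y_j,\qquad z_j^+=f_j+D_jy_j\quad(j\in T),\qquad z_y^\alpha=f_y+\alpha y\quad(y\in W,\ \alpha=\pm1),$$
together with $f_h$ for every state outside all the sets $T_c\cup W_c$. Call a row $\xi$ *good* if $\xi Z\ge0$, and write $\xi\preceq\xi'$ if $\xi'-\xi$ is good. Nonnegative combinations of the $f_h^\top$ are good.

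For $h\notin T$, condition (a) gives $H_{jh}=x_jv_h$, where $v_h$ is a multiple of some $y_k$. Since $Y$ consists of rows of $K$, we have $\|v_h\|_\infty\le\bar H_h:=\max_{j\in T}H_{jh}$. Define
$$\iota(x)=wx+\sum_{h\notin T\cup W}(xv_h)f_h^\top,\qquad \phi(x)=w\sum_{y\in W}|xy|\,f_y^\top,$$
$$\psi(x)=\phi(x)+wN^2\sum_{j\in T}f_j^\top+N\sum_{h\notin T\cup W}\bar H_hf_h^\top.$$

The map $\iota$ is linear. For $x\in\mathcal X$, both rows $\psi(x)\pm\iota(x)$ are good, because $|xy_j|\le N$, $D_j\le N$ and $|xv_h|\le N\bar H_h$. The row $\zeta_j=\iota(x_j)+\phi(x_j)$ is good, because $x_jy_i\ge0$ and $x_jv_h\ge0$.

By (b), $g_{jy}:=H_{jy}-w|x_jy|\ge0$. So the row
$$\xi_j=\zeta_j+\sum_{y\in W}g_{jy}f_y^\top=wx_j+\sum_{h\notin T}H_{jh}f_h^\top$$
is good. For a state $h$ in no $T_c$, put $\xi_h=\sum_{h'}H_{hh'}f_{h'}^\top$. Let $\Xi$ have these rows, one for each state.

Define $J^\pm\ge0$ with one row for each column of $Z$ and one column for each state. Its column for $j\in T$ selects $z_j^\pm$. Its column for $y\in W$ averages $z_y^{1}$ and $z_y^{-1}$. Its column for any remaining $h$ selects $f_h$. Then
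$$H=(\Xi Z)J^-,\qquad H'=(\Xi Z)J^+.$$
It now suffices to prove $d(J^-\Xi Z,J^+\Xi Z)\le2$.

We will find a matrix $G$ with good rows, and a matrix $C$ with positive and negative parts $C^\pm$, such that:

1. $ZC=0$;
2. $CG=(J^+-J^-)\Xi$;
3. the rows of $G_0=J^-\Xi-C^-G$ are good.

Given these, put $S=\binom{G_0}{G}Z\ge0$ and $R^\pm=(I\ \ C^\pm)\ge0$. Then $R^\pm S=J^\pm\Xi Z$ and $SR^-=SR^+$, which proves the claim.

The table lists the rows of $G$ belonging to $c$ and the matching columns of $C$. Unlisted entries are zero.

| Row of $G$ | Entry of $C$ at $z_j^\pm$ | Entry of $C$ at $z_y^\alpha$ |
|---|---|---|
| $\psi(x)+\beta\iota(x)$, for $x\in\mathcal X$, $\beta=\pm1$ | $0$ | $\alpha\beta\,\sigma_{yx}/4$ |
| $\zeta_i$, for $i\in T$ | $\pm1_{\{i=j\}}$ | $-\frac\alpha2\Delta_i1_{\{y_i=y\}}$ |
| $f_{y'}^\top$, for $y'\in W$ | $\pm g_{jy'}$ | $\frac\alpha2\sum_{i:y_i=y}\Delta_iw\lvert x_iy'\rvert$ |

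*Property 1.* The three kinds of columns of $ZC$ are
$$\frac\beta2\sum_y\sigma_{yx}y,\qquad \Delta_iy_i-\Delta_iy_i,\qquad \sum_j\Delta_jy_jx_jv_{y'}.$$
They vanish because $\sigma$ is column-null and (2) holds.

*Property 2.* The row of $CG$ at $z_j^\pm$ is $\pm\xi_j$, as required. Its row at $z_y^\alpha$ is
$$\frac\alpha2\,\iota\Big(\sum_x\sigma_{yx}x-\sum_{i:y_i=y}\Delta_ix_i\Big),$$
which vanishes because $\sigma-\rho$ is row-null.

*Property 3.* The rows of $G_0$ at $z_j^\pm$ are zero, and its row at a column $f_h$ is $\xi_h$. It remains to consider $z_y^\alpha$.

For each $x$, at most one sign $\beta$ gives a negative entry. For each $i$, the contributions to the last two lines of the table have opposite signs. Moreover $\psi(x)\pm\iota(x)\preceq2\psi(x)$, and $\zeta_i,\phi(x_i)\preceq2\psi(x_i)$. Hence the row of $C^-G$ at $z_y^\alpha$ is $\preceq\sum_x\omega_{yx}\psi(x)$.

The last row is at most $w\ell_y$ at coordinate $y$. It is at most $wN^3$ elsewhere on $T\cup W$, and at most $N^2\bar H_h$ at any other state $h$. By (b) and (c) it is entrywise at most $\xi_y/2$, which is the corresponding row of $J^-\Xi$. ∎

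**Proof of Proposition 5.** Fix $b$. We create helper states in two rounds.

First, for each $j$ with $E_j>0$, split state $j$ of color $0$ into states with identical rows. These are a state $o_j$ and one state $t_c$ for each $c=(b,j,m)$. Give $o_j$ half of the old column, and give each $t_c$ a fraction $1/(2M)$. This takes one round. Call the result $B$.

Fix $c=(b,j,m)$. Write $o=o_j$ and $t=t_c$, and let $T_c$ be the states of color $c$. Number $\mathcal Y$ by $u=1,\dots,|\mathcal Y|$. Define the columns and rows
$$\mathbf a_u=\frac{w_c\ell_u}{2\Lambda^{N+1}}\big(\Lambda^ue_o+M\Lambda^{-u}e_t\big)+w_cN\Gamma\sum_{i\in T_c}K_{ij}e_i,\qquad \mathbf b_u=2\Lambda^{N+1}\big(\Lambda^{-u}e_o+M^{-1}\Lambda^ue_t\big)^\top.$$
Collect them, over all such $c$ and $u$, into matrices $\mathbf a$ and $\mathbf b$.

We claim that $\mathbf{ab}\le B/2$. Put $\kappa=K_{jj}E_j/4$. Then $w_c\sum_u\ell_u\le\kappa/(2M)$ and $Mw_c\le E_j/80$. Using (5), the nonzero entries of $\mathbf{ab}$ obey the following bounds, where $i\in T_c$. Only $(o,o)$ receives contributions from more than one color, and it receives $M$ of them.

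| Position | Bound on $\mathbf{ab}$ | Entry of $B$ |
|---|---|---|
| $(o,o)$, $(t,o)$ | $\kappa/2$ | $\kappa$ |
| $(o,t)$, $(t,t)$ | $\kappa/(2M)$ | $\kappa/M$ |
| $(i,o)$ | $K_{ij}E_j/40$ | $K_{ij}E_j/4$ |
| $(i,t)$ | $K_{ij}E_j/(40M)$ | $K_{ij}E_j/(4M)$ |

Thus $B^\circ=B-\mathbf{ab}\ge B/2$. The second round swaps the factors in $B=(B^\circ\ \ \mathbf a)\binom I{\mathbf b}$ and gives
$$H=\begin{pmatrix}B^\circ&\mathbf a\\\mathbf bB^\circ&\mathbf{ba}\end{pmatrix}.$$

Let $W_c$ be the new states belonging to $c$. We check the conditions of Proposition 4.

Condition (a) holds because, on $T_c$, each column of $\mathbf a$ is zero or proportional to column $j$ of $K$.

For $u,v\in W_c$,
$$H_{uv}=w_c\ell_v(\Lambda^{v-u}+\Lambda^{u-v}).$$
This equals $2w_c\ell_u$ if $u=v$, and is at least $w_c\Lambda\tau/N\ge\Gamma w_c$ otherwise. For $i\in T_c$, we have $H_{iu}\ge w_cN\Gamma\delta\ge\Gamma w_c$.

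For every old state $h$, we have $H_{uh}\ge2\Lambda B^\circ_{oh}\ge\Lambda B_{oh}$. The off-diagonal blocks have not yet been switched. So $B_{oh}\ge\delta w_c$ for $h\in T_c$, and $B_{oh}\ge\delta B_{ih}\ge\delta H_{ih}$ for $h\notin T_c$ and $i\in T_c$. Since $\Lambda\delta\ge\Gamma$, this completes (b) and gives (c) for old states. For a helper state $h$ of another color, (c) holds because $H_{ih}=0$.

Now perform the same two rounds on the colored matrix in which the diagonal blocks of the colors $(b,\cdot,\cdot)$ have been switched. The rows $\mathbf b_u$ vanish on every $T_c$, so the result is exactly $H'$. Proposition 4 gives a total of $2+4+2$ rounds. ∎

## B Proof of Theorems 1-3

**Proof of Theorem 1.** By (3), the weights in Step 2(a) sum to one. Steps 2(a) and 2(d) take one round each by (4). Step 2(b) takes at most $320$ rounds by Proposition 5.

There are $n\le1+40sM$ colors. By (5) and Proposition 1, $n$ is bounded by a tower of exponentials of fixed height in $r/\eta$. Step 2(c) therefore takes at most $2\log^*(r/\eta)+O(1)$ rounds by Proposition 2. Running Step 2 twice leads from $K$ to $KD$.

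Let $\mathcal J=\{j:D_j>0\}$. Swapping the factors in $KD=(KD)_{\cdot\mathcal J}\,I_{\mathcal J\cdot}$ gives the positive stochastic matrix $Q=(KD)_{\mathcal J\mathcal J}$. Hence $d(P,Q)\le4\log^*(r/\eta)+O(1)$. Every matrix after $P$ has size bounded in terms of $\delta$.

It remains to normalize. Write the sequence as $A_{\ell-1}=R_\ell S_\ell$ and $A_\ell=S_\ell R_\ell$, with $A_0=P$ and $A_L=Q$. Put $h_0=\mathbf 1$ and $h_\ell=S_\ell h_{\ell-1}$. By induction, $A_\ell h_\ell=h_\ell$ and $R_\ell h_\ell=h_{\ell-1}$. In particular $h_\ell\ne0$.

No positive entry of a factor leads from a state where $h$ vanishes to a state where it does not. We may therefore delete the former states at every level without affecting the factorizations. Then
$$U_\ell=\operatorname{diag}(h_{\ell-1})^{-1}R_\ell\operatorname{diag}(h_\ell),\qquad V_\ell^\top=\operatorname{diag}(h_\ell)^{-1}S_\ell\operatorname{diag}(h_{\ell-1})$$
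are stochastic and form a hierarchy. The fixed vector $h_L$ of $Q$ is constant, so the last level is still $Q$. ∎

**Proof of Theorem 2.** Let $\pi_0$ be uniform and let $\pi_\ell=\pi_{\ell-1}U_\ell$, which is stationary for $P_\ell$. The *collision probability* of a coloring of a level is the stationary probability that two consecutive states have the same color. Giving each state of $P_L$ its own color yields collision probability at most $\operatorname{tr}P_L=\operatorname{tr}P=1/p$.

Suppose level $\ell$ has a $k$-coloring $\chi$ with collision probability at most $\gamma>0$. Consider the stationary sequence $X_0\to Z_0\to X_1\to Z_1$, which alternates between levels $\ell-1$ and $\ell$. For $\theta>0$, color a state $x$ of level $\ell-1$ by the set
$$\chi'(x)=\{a:\mathbb P(\chi(Z_0)=a\mid X_0=x)\ge\theta\}.$$

If $\chi'(X_0)=\chi'(X_1)$, then either $\chi(Z_0)\notin\chi'(X_0)$ or $\chi(Z_0)\in\chi'(X_1)$. The first event has probability at most $k\theta$. Given the second, $\chi(Z_1)=\chi(Z_0)$ has probability at least $\theta$, so the second event has probability at most $\gamma/\theta$. Taking $\theta=\sqrt{\gamma/k}$ gives a $2^k$-coloring with collision probability at most $2\sqrt{k\gamma}$.

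Put $k_0=m$ and $k_{i+1}=2^{k_i}$. By induction, level $L-i$ has a $k_i$-coloring with collision probability at most $4k_i\,p^{-2^{-i}}$.

Let $k=k_L$, and suppose $k\le p/4$. Some color class of $P$ then has size $n\ge p/k\ge4$. For each member $i$, at least $n/2$ members $j$ lie at circular distance greater than $n/8$. For $0\le t\le p/2$ we have $1-\cos(2\pi t/p)\ge8t^2/p^2$, so these pairs satisfy $P_{ij}\ge n^2/(16p^3)$. The collision probability is therefore at least
$$\frac{n^4}{32p^4}\ge\frac1{32k^4}.$$
Comparing the two bounds gives $p\le(128k^5)^{2^L}$. This inequality also holds when $k>p/4$.

Since $2^L\le k$, we obtain $\log_2p\le7k^2\le2^{2^{2^k}}$. Hence $\log^*p\le4+\log^*k=4+L+\log^*m$. ∎

**Proof of Theorem 3.** Shigeta and Amano [12, Theorem 2 and its proof] construct, for infinitely many $p$, a $p\times p$ zero-one matrix $F$ of rank at most $p^{1/2+o(1)}$. It has zero diagonal and satisfies $F_{ij}+F_{ji}\ge1$ for $i\ne j$.

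For $\theta>0$, the matrix $A=(1+\theta)\mathbf 1\mathbf 1^\top-F$ is positive and has rank at most $1+\operatorname{rank}F$. As $\theta\to0$, both $\operatorname{tr}A$ and $\operatorname{tr}A^2$ tend to $p$. Fix $\theta$ so small that $(\operatorname{tr}A)^2/\operatorname{tr}A^2>p-1$.

Let $Ah=\lambda h$ with $h>0$, and put $P=\lambda^{-1}\operatorname{diag}(h)^{-1}A\operatorname{diag}(h)$. This positive stochastic matrix has the same rank and the same trace ratio as $A$. Every level $Q$ of a hierarchy for $P$ shares that ratio. If $Q$ has $m$ states, then
$$(\operatorname{tr}Q)^2\le m\sum_iQ_{ii}^2\le m\operatorname{tr}Q^2 .$$
Therefore $m\ge p$. ∎
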